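# Limits of the BSC-PSC Bound for Rényi Information Combining

Claude

*Autonomous unpublished manuscript*

**Abstract.** With classical side information, binary symmetric and binary erasure channels are extremal for the conditional entropy of a sum of any number of independent bits. For two bits with quantum side information, Hirche, Guan and Tomamichel conjectured that it suffices to add pure state channels to this list, at every order $\alpha$ of the sandwiched Rényi entropy. We show that this statement cannot be extended to arbitrarily many bits at any order below 2. It fails for three bits when $0<\alpha<1$, and for four bits when $1\le\alpha<2$, which includes the von Neumann entropy. For suitable individual entropies, the information about the sum exceeds that of the listed channels by a factor exponential in the number of bits. For $\alpha\le1$, no family of bounded output dimension is extremal for all numbers of bits. The order 2 is the exact threshold for the exponential gap: for $\alpha>2$, pure state and erasure channels are extremal up to a factor that depends only on $\alpha$, and they give the optimal exponents. The two-bit conjecture itself is not settled here.

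## I. Introduction

Let $X_1,\dots,X_n$ be independent uniform bits, each observed through its own channel with output $B_i$. Information combining asks for the range of
$$H(X_1+\dots+X_n|B_1\dots B_n) \tag{I.1}$$
when the entropies $H(X_i|B_i)$ are fixed. Polar codes need $n=2$, while a check node of degree $n+1$ in belief propagation needs general $n$.

For classical channels the extremizers do not depend on $n$. The binary symmetric channel (BSC) gives the minimum [11] and the binary erasure channel (BEC) gives the maximum [6], [9]. Both families are closed under combining, so the two-bit bounds remain tight under iteration. Hirche [3] extended these bounds to Rényi entropies.

For quantum side information, Hirche and Reeb [5] conjectured that the two-bit minimum is attained by the BSC or by the pure state channel (PSC). Hirche, Guan and Tomamichel [4] used a Rényi chain rule to identify $\widetilde H^\downarrow_\alpha$ as the natural entropy for this problem. They solved the case $\alpha=2$ and conjectured a BSC-PSC bound and a BEC bound for all orders [4, Conjectures V.5 and V.6].

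Two PSCs do not combine into a PSC. Even a proof of these conjectures would therefore leave open whether the same channels are extremal for $n>2$. That is the question of this work. Call the BSC, PSC and BEC *standard*. We compare arbitrary channels with all $3^n$ choices of standard channels that have the same individual entropies.

- For $0<\alpha<1$, three qubit channels can have a smaller combined entropy than every standard choice (Theorem IV.1).
- For $1\le\alpha<2$, four channels can do the same (Theorem IV.3).
- For $\alpha>2$, the PSC and BEC bound the information about the sum up to a factor independent of $n$ and of the dimensions (Theorem V.1).
- For $\alpha<2$ there is no such factor. For $\alpha\le1$ this remains true if we admit all channels up to any fixed output dimension (Theorem V.3).

The closest idea in earlier work is due to Alrabiah and Guruswami [1]. In deriving rate bounds for binary codes, they observed that slight bit flip noise on a PSC lowers its Holevo information faster than it raises the error of the pretty good measurement. Salmon [8] uses multi-qubit generalizations of the PSC for the same coding problem. We use the qubit channels of [1] and a Rényi version of their observation. In particular, for the PSC at $\alpha=1$, the single-channel improvement behind Theorem V.3 is theirs. The proofs are collected in Appendix B.

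**Previous results:** We need two known theorems. The first concerns classical channels, for which $\widetilde H^\downarrow_\alpha$ is Hayashi's conditional entropy.

**Theorem I.1** (Classical bounds [3], see also [4, Theorems I.1 and I.2]). *Let $\alpha\in(0,2]\cup[3,\infty)$. Among pairs of classical channels with given individual entropies, two BSCs minimize the combined entropy and two BECs maximize it. For $\alpha\in[2,3]$ the roles are exchanged.*

**Theorem I.2** (Heinävaara [2, Theorem 1.4 and Lemma 1.6]). *For matrices $G_0,G_1\ge0$ and $\alpha>0$ there is a positive measure $m$ on $[0,\infty)^2\setminus\{0\}$ such that, for all $t_0,t_1\ge0$,*
$$\operatorname{Tr}(t_0G_0+t_1G_1)^\alpha=\int(t_0g_0+t_1g_1)^\alpha\,dm(g_0,g_1). \tag{I.2}$$

## II. Quantum Rényi entropies

A channel $W$ has a uniform input bit and finite-dimensional output states $\sigma_0,\sigma_1$. We restrict to the support of $\rho=\frac12(\sigma_0+\sigma_1)$. The order $\alpha>0$ is fixed and mostly omitted from the notation, and logarithms are natural. We write
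$$H(W)=\widetilde H^\downarrow_\alpha(X|B)=\frac1{1-\alpha}\log\sum_x\operatorname{Tr}\Big(\tfrac12\rho^{\frac{1-\alpha}{2\alpha}}\sigma_x\rho^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha,\qquad I(W)=\log2-H(W), \tag{II.1}$$
with the von Neumann entropy at $\alpha=1$. The binary Rényi entropy is $h_\alpha$. The channel from $X_1+X_2$ to $B_1B_2$ is $W_1\boxplus W_2$.

There is a Hermitian contraction $T$ with $\sigma_x=\rho^{1/2}(1+(-1)^xT)\rho^{1/2}$. Put $A=\rho^{1/\alpha}$ and $D=A^{1/2}TA^{1/2}$. The operators $A\pm D$ are those whose $\alpha$-th powers appear in the chain rule of [4]. Let
$$\varphi(x)=\frac{x^\alpha-x}{\alpha-1},\qquad\text{so that}\qquad\varphi(rx)=r^\alpha\varphi(x)+\varphi(r)x, \tag{II.2}$$
with $\varphi(x)=x\log x$ at $\alpha=1$. This function is strictly convex. Define
$$N(W)=\tfrac12\operatorname{Tr}\varphi(A+D)+\tfrac12\operatorname{Tr}\varphi(A-D)-\operatorname{Tr}\varphi(A),\qquad F(W)=\frac{N(W)}{\operatorname{Tr}A^\alpha}. \tag{II.3}$$
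At $\alpha=1$ we have $I=F$. Otherwise,
$$I=\frac{\log Q}{\alpha-1},\qquad Q=1+(\alpha-1)F=\frac{\operatorname{Tr}(A+D)^\alpha+\operatorname{Tr}(A-D)^\alpha}{2\operatorname{Tr}A^\alpha}. \tag{II.4}$$
Thus $I$ is an increasing function of $F$. The ratio $I/F$ lies between positive constants depending only on $\alpha$, and it tends to 1 as $F\to0$.

From now on we describe channels by pairs $(A,T)$ with $A>0$. Replacing $A$ by $rA$ gives a pair $rW$ with $N(rW)=r^\alpha N(W)$ and the same $F$, so $A$ need not be normalized. If $\operatorname{Tr}A^\alpha T\ne0$, the pair stands for the channel $(A\oplus A,\,T\oplus-T)$. This doubling does not change $F$ for the pair or for any combination containing it. Combining takes the form
$$(A_1,T_1)\boxplus(A_2,T_2)=(A_1\otimes A_2,\;T_1\otimes T_2). \tag{II.5}$$
Direct sums of pairs are *heralded mixtures*, in which the receiver learns which component was used. The weights are proportional to $\operatorname{Tr}A^\alpha$, and $F$ is affine under such mixtures.

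Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $y\in[0,1]$ and $s\in(0,1]$, the BSC, the PSC and the noisy PSC are
$$S_y=(1,\sqrt y),\qquad P_s=(\operatorname{diag}(1,s),J),\qquad M_{s,y}=P_s\boxplus S_y. \tag{II.6}$$
The crossover probability of $S_y$ is $(1-\sqrt y)/2$. So $S_1$ is perfect and $S_0$ is useless, and we set $P_0=S_0$. A BEC is a heralded mixture of $S_1$ and $S_0$. We abbreviate
$$b(y)=F(S_y)=\tfrac12\varphi(1+\sqrt y)+\tfrac12\varphi(1-\sqrt y). \tag{II.7}$$
The ratio $b(y)/y$ tends to $\alpha/2$ as $y\to0$, so it lies between positive constants on $(0,1]$. For a BEC $E$ and any channel $V$, we have $F(E\boxplus V)=F(E)F(V)/b(1)$.

For $M_{s,y}$, the matrices $A\pm D$ have trace $1+s$ and determinant $s(1-y)$. Hence
$$I(M_{s,y})=h_\alpha\Big(\frac s{1+s}\Big)-h_\alpha(q),\qquad q(1-q)=\frac{s(1-y)}{(1+s)^2}. \tag{II.8}$$
Splitting two qubits according to their parity gives, for $t\le s$,
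$$M_{s,y}\boxplus M_{t,z}=M_{st,yz}\oplus sM_{t/s,yz}. \tag{II.9}$$
In particular, for every channel $V$,
$$F(M_{s,y}\boxplus M_{s,y}\boxplus V)=\frac{(1+s^{2\alpha})F(M_{s^2,y^2}\boxplus V)+2s^\alpha F(S_{y^2}\boxplus V)}{(1+s^\alpha)^2}. \tag{II.10}$$

## III. Information combining with one arbitrary channel

We first show that standard channels are extremal as long as only one channel is unrestricted. The reason is that every channel looks like a mixture of BSCs when it is combined with a BSC, and like a mixture of PSCs when it is combined with a PSC.

**Lemma III.1** (Mixture representations). *For every channel $W$ there are probability measures $\nu,\pi$ on $[0,1]$ such that, for all $y,t\in[0,1]$,*
$$F(W\boxplus S_y)=\int b(yz)\,d\nu(z),\qquad F(W\boxplus P_t)=\int F(P_s\boxplus P_t)\,d\pi(s). \tag{III.1}$$
*Consequently there is a constant $C$, depending only on $\alpha$, such that every heralded mixture $V$ of BSCs satisfies*
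$$F(W\boxplus V)\le C\,F(W)F(V). \tag{III.2}$$

Write $W^{\rm BSC}$, $W^{\rm PSC}$ and $W^{\rm BEC}$ for the standard channels with the entropy of $W$.

**Proposition III.2.** *Let $\alpha\in(0,2]\cup[3,\infty)$ and let $W$ be any channel. If $V$ is a heralded mixture of BSCs, then*
$$I(W^{\rm BEC}\boxplus V)\le I(W\boxplus V)\le I(W^{\rm BSC}\boxplus V). \tag{III.3}$$
*If $V$ is a heralded mixture of PSCs, the same holds with $W^{\rm PSC}$ in place of $W^{\rm BSC}$. For $\alpha\in[2,3]$ the inequalities are reversed.*

Both classes of mixtures are closed under $\boxplus$, and the BEC belongs to both. Suppose all channels but one belong to the same class. We can then replace them one at a time, beginning with the exceptional one, until all are BSCs or all are PSCs.

Our benchmark is
$$I^{\rm std}(W_1,\dots,W_n)=\max\Big\{I(U_1\boxplus\dots\boxplus U_n):\ U_i\in\{W_i^{\rm BSC},W_i^{\rm PSC},W_i^{\rm BEC}\}\Big\}. \tag{III.4}$$
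Among three standard channels, two always share a class. For $n\le3$ and $\alpha\le2$, the maximum is therefore attained by $n$ BSCs or by $n$ PSCs.

## IV. Information combining with three and four channels

### A. Orders below one

By (II.10), two equal and very weak PSCs act, to leading order, like a BEC. The type of a third channel is then irrelevant, and we may take it to be a BSC. Now add noise of strength $\delta$ to the first two channels. This lowers their individual information by a fraction of order $\delta^\alpha$. The sum is already noisy, so it loses only a fraction of order $\delta$. For $\alpha<1$, restoring the individual entropies by increasing $s$ gives a net gain. Put
$$\gamma_\alpha=\max_{0<y\le1}\frac{y^2}{1-(1-y)^\alpha}. \tag{IV.1}$$

**Theorem IV.1** (Three channels). *Let $0<\alpha<1$. Then $\gamma_\alpha>1$, and for every $\gamma<\gamma_\alpha$ there are channels with qubit outputs such that*
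$$I(W_1\boxplus W_2\boxplus W_3)>\gamma\,I^{\rm std}(W_1,W_2,W_3). \tag{IV.2}$$
*If $\alpha<\log_32$, then (IV.2) holds with $\gamma=1$ for three copies of a single qubit channel.*

For example, $\gamma_{1/2}=32/27$, attained at $y=8/9$. The choice $y=1/2$ shows that $\gamma_\alpha\ge1/(4\alpha\log2)$, so the factor is unbounded as $\alpha\to0$.

### B. Orders from one to two

For $\alpha>1$, small noise changes the individual information only linearly. We use a different perturbation, which also covers $\alpha=1$. Let $W=(A,T)$ with $\operatorname{Tr}A^\alpha=1$ and $\|T\|<1$. Take a unit eigenvector $v$ of $A$, set $c=1-\|T\|$, and define
$$W[r]=\left(\begin{pmatrix}A&0\\0&r\end{pmatrix},\begin{pmatrix}T&cv\\cv^*&0\end{pmatrix}\right),\qquad r>0. \tag{IV.3}$$

**Lemma IV.2** (Adding a level). *Let $\|T\|<1$ and $0<H(W)<\log2$. For small $r$ there is a channel $W_r$ with $H(W_r)=H(W)$ that is a heralded mixture of $W[r]$ and one of $S_0,S_1$. The second component has weight $O\big(r^{\min\{\alpha,1\}}\log\frac1r\big)$.*

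The new level is useful when another channel has a level at the same value $r$. The two levels then form a degenerate block of the tensor product, which carries information of order $r^\alpha$.

**Theorem IV.3** (Four channels). *Let $1\le\alpha<2$. Fix $y<1$ sufficiently close to 1, and let $W=S_y$. For all sufficiently small $s>0$,*
$$I(P_s\boxplus P_s\boxplus W\boxplus W_{s^2})>I^{\rm std}(P_s,P_s,W,W_{s^2}). \tag{IV.4}$$

The proof also shows that the unique best standard choice here consists of two PSCs and two BSCs. Thus the bound obtained from four BSCs or four PSCs fails even among standard channels.

## V. Information combining with many channels

For large $n$ the relevant quantity is
$$\Lambda(W)=\operatorname{Tr}\,T\rho^\beta T\rho^{1-\beta},\qquad\rho=\frac{A^\alpha}{\operatorname{Tr}A^\alpha},\qquad\beta=\min\Big\{\frac12,\frac1\alpha\Big\}. \tag{V.1}$$
It is multiplicative under $\boxplus$, affine under heralded mixtures, and unchanged by doubling. We have $\Lambda(S_y)=y$ and $\Lambda(W^{\rm BEC})=F(W)/b(1)$.

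### A. Orders above two

**Theorem V.1** (Optimal exponents). *Let $\alpha>2$ and $c_\alpha=(2^{\alpha-1}-1)/\alpha$. Every channel satisfies $\lim_n I(W^{\boxplus n})^{1/n}=\Lambda(W)$. If $\alpha\ge3$, then*
$$\Lambda(W^{\rm BEC})\le\Lambda(W)\le\Lambda(W^{\rm PSC}), \tag{V.2}$$
*and for all $n$ and all channels $W_1,\dots,W_n$,*
$$c_\alpha^{-1}F(W_1^{\rm BEC}\boxplus\dots\boxplus W_n^{\rm BEC})\le F(W_1\boxplus\dots\boxplus W_n)\le c_\alpha F(W_1^{\rm PSC}\boxplus\dots\boxplus W_n^{\rm PSC}). \tag{V.3}$$
*For $2<\alpha\le3$, all inequalities in (V.2) and (V.3) are reversed.*

Since $c_3=1$, this contains the equality at $\alpha=3$ anticipated in [4]. At $\alpha=2$ the combined entropy is determined by the individual ones [4, Proposition V.3].

### B. Orders below two

For $\alpha\le2$, the number $(1+\Lambda(W))/2$ is the success probability of the pretty good measurement.

**Lemma V.2.** *Let $0<\alpha\le2$. Every channel satisfies $I(W)\le C\Lambda(W)$, with $C$ depending only on $\alpha$, and $\lim_nI(W^{\boxplus n})^{1/n}=\Lambda(W)$.*

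**Theorem V.3** (Exponential gap). *Consider either of the following settings.*

1. *$0<\alpha\le1$, $0<\eta<\log2$, $d\ge2$, and $\mathcal U$ consists of all channels with entropy $\eta$ and output dimension at most $d$.*
2. *$1<\alpha<2$, $\eta>0$ is sufficiently small depending on $\alpha$, and $\mathcal U$ consists of the three standard channels with entropy $\eta$.*

*Then there are a channel $W$ with entropy $\eta$ and a number $\theta>1$ such that, for all sufficiently large $n$ and all $U_1,\dots,U_n\in\mathcal U$,*
$$I(W^{\boxplus n})\ge\theta^n\,I(U_1\boxplus\dots\boxplus U_n). \tag{V.4}$$

The first setting with $d=3$ includes all standard channels.

## VI. Conclusions

With quantum side information, the extremal channels cannot in general be chosen independently of the number of bits. Below order 2, the BSC-PSC bound conjectured in [4] does not extend to four channels, and below order 1 it does not extend to three. Above order 2, the PSC and BEC give the optimal exponents. By channel duality [7], which exchanges the BSC and PSC, the counterexamples also apply to variable nodes for the dual entropy $\bar H^\uparrow_{1/\alpha}$.

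We have not decided whether three channels suffice for a counterexample when $1\le\alpha<2$. Nor have we decided whether standard channels are exactly extremal at every finite $n$ when $\alpha>2$.

## Appendix A: Numerical example

This illustration is not used in the proofs. Take $\alpha=1/2$ and $W=M_{1/400,\,24/25}$. The output states are
$$\sigma_{0,1}=\frac1{21}\begin{pmatrix}20&\pm\sqrt{96/5}\\\pm\sqrt{96/5}&1\end{pmatrix}.$$
Equations (II.8) and (II.9) give the following values.

| Channel $U$ | $F(U\boxplus U\boxplus U)$ |
|---|---|
| $W$ | $0.00842$ |
| $W^{\rm PSC}$ | $0.00815$ |
| $W^{\rm BSC}$ | $0.00491$ |

## Appendix B: Proofs

### Lemma III.1 (Mixture representations)

*Proof.* Normalize $\operatorname{Tr}A^\alpha=1$. First let $\alpha\ne1$, so that it suffices to prove (III.1) for $Q$ in place of $F$.

Apply Theorem I.2 to $(A+D)/2$ and $(A-D)/2$, with coefficients $1\pm\sqrt y$ and $1\mp\sqrt y$. This gives
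$$Q(W\boxplus S_y)=\int Q(S_{yz})\,(g_0+g_1)^\alpha\,dm,\qquad z=\Big(\frac{g_0-g_1}{g_0+g_1}\Big)^2.$$
Let $\nu$ be the image of $(g_0+g_1)^\alpha dm$ under $z$. Its mass is $\operatorname{Tr}A^\alpha=1$.

Next, the block matrix $\left(\begin{smallmatrix}A&D\\D&A\end{smallmatrix}\right)$ is positive semidefinite. Hence there are $L_0,L_1$ with $L_0^*L_0=L_1^*L_1=A$ and $L_0^*L_1=L_1^*L_0=D$. Put $G_x=L_xL_x^*$. The two matrices in (II.4) for $W\boxplus P_t$ are
$$\begin{pmatrix}A&\pm\sqrt tD\\\pm\sqrt tD&tA\end{pmatrix}.$$
These are the Gram matrices of $(L_0,\pm\sqrt tL_1)$, and also of $(L_1,\pm\sqrt tL_0)$. Therefore
$$(1+t^\alpha)Q(W\boxplus P_t)=\operatorname{Tr}(G_0+tG_1)^\alpha=\operatorname{Tr}(tG_0+G_1)^\alpha. \tag{B.1}$$
Apply Theorem I.2 to $G_0,G_1$ and average the two traces. Let $\pi$ be the image of $\frac12(g_0^\alpha+g_1^\alpha)dm$ under $s=\min\{g_0,g_1\}/\max\{g_0,g_1\}$. It has mass 1, and
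$$Q(W\boxplus P_t)=\int\frac{(1+st)^\alpha+(s+t)^\alpha}{(1+s^\alpha)(1+t^\alpha)}\,d\pi(s). \tag{B.2}$$
By (II.9), the integrand is $Q(P_s\boxplus P_t)$.

For $\alpha=1$, keep the pair fixed and take weak limit points of $\nu$ and $\pi$ as $\alpha\to1$. The integrands in (III.1) converge uniformly, so both identities persist.

Finally, $b(yz)\le Cb(y)b(z)$ because $b(y)/y$ lies between positive constants. Integrating against $\nu$ gives (III.2) for $V=S_y$. Affinity extends it to mixtures. ∎

### Proposition III.2

*Proof.* By affinity it suffices to take $V=S_y$ or $V=P_t$. Each case involves only two integrals from (III.1): the given parameter and the parameter 1. By Carathéodory's theorem we may assume that $\nu$ and $\pi$ have finite support.

For $V=S_y$, the measure $\nu$ defines a classical channel. It has the same entropy as $W$ and the same combined entropy with $V$. Theorem I.1 gives (III.3), since the combination with a BEC depends only on the entropy of the other channel.

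For $V=P_t$, we use the computation behind the symmetry in [4, Lemma V.2]. Put $p=s/(1+s)$, $p'=t/(1+t)$ and $k(p)=p^\alpha+(1-p)^\alpha$. The integrand of (B.2) equals $k(p*p')/(k(p)k(p'))$, where $*$ is binary convolution.

Let $\widetilde W$ be the mixture of BSCs with crossover probabilities $p$ and weights proportional to $d\pi/k(p)$. Let $\widetilde V$ be the BSC with crossover probability $p'$. Then (B.2), used at $1$ and at $t$, gives
$$H(\widetilde W)=I(W),\qquad I(W\boxplus P_t)=I(W)+I(P_t)-H(\widetilde W\boxplus\widetilde V). \tag{B.3}$$
At $\alpha=1$, the same identities follow by integrating $I(P_s\boxplus P_t)=h_1(p)+h_1(p')-h_1(p*p')$.

When $W$ is a PSC or a BEC, we can take $\widetilde W$ to be a BSC or a BEC, respectively. Theorem I.1 applied to $\widetilde W,\widetilde V$ proves the claim. ∎

Since $h_\alpha(p*p')\ge h_\alpha(p')$, equation (B.3) also gives
$$F(P_s\boxplus P_t)\le F(P_s). \tag{B.4}$$

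### Theorem IV.1 (Three channels)

*Proof.* Write $\kappa(y)=1-(1-y)^\alpha$. At $y=1-\delta$, the quotient in (IV.1) is $(1-\delta)^2/(1-\delta^\alpha)$. It exceeds 1 for small $\delta$, so $\gamma_\alpha>1$.

Fix $y\in(0,1]$ and let $s\to0$. For $M_{s,y}$, the eigenvalues of $A\pm D$ are $1+O(s)$ and $s(1-y)(1+O(s))$. Hence
$$F(M_{s,y})\sim N(M_{s,y})\sim\frac{\kappa(y)s^\alpha}{1-\alpha}. \tag{B.5}$$
The PSC $P_t$ of the same entropy therefore has $t^\alpha\sim\kappa(y)s^\alpha$.

Take $W_1=W_2=M_{s,y}$ and $W_3=S_z$, with $z\in(0,1)$ fixed. By (II.10),
$$F(W_1\boxplus W_2\boxplus W_3)\ge(2+o(1))\,s^\alpha\,b(y^2z).$$
By Section III, only two competitors need to be considered. Three BSCs give $F=O(s^{2\alpha})$ by (III.2). Three PSCs give, by (II.10), (B.4) and (B.5),
$$F\le F(P_{t^2})+2t^\alpha b(z)=(2+o(1))\,s^\alpha\kappa(y)\,b(z).$$
Since $I/F\to1$ as $F\to0$, it follows that
$$\liminf_{s\to0}\frac{I(W_1\boxplus W_2\boxplus W_3)}{I^{\rm std}(W_1,W_2,W_3)}\ge\frac{b(y^2z)}{\kappa(y)b(z)}.$$
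The right side tends to $y^2/\kappa(y)$ as $z\to0$. Choosing $y$, then $z$, then $s$ proves (IV.2).

For identical channels, applying (II.9) twice gives
$$F(M_{s,y}^{\boxplus3})=\frac{N(M_{s^3,y^3})+3s^\alpha N(M_{s,y^3})}{(1+s^\alpha)^3}\sim\frac{3\kappa(y^3)s^{2\alpha}}{1-\alpha}.$$
The same formula gives $F(P_t^{\boxplus3})\sim3\kappa(y)^2s^{2\alpha}/(1-\alpha)$. Three BSCs give $O(s^{3\alpha})$. At $y=1-\delta$,
$$\kappa(y^3)-\kappa(y)^2=(2-3^\alpha)\delta^\alpha+o(\delta^\alpha),$$
which is positive for small $\delta$ when $\alpha<\log_32$. ∎

### Lemma IV.2 (Adding a level)

*Proof.* The second matrix in (IV.3) has norm at most $\|T\|+c=1$, so $W[r]$ is a valid pair. Denote its operators by $A',D'$.

Each matrix $A'\pm D'$ is positive semidefinite, contains $A\pm D$ as a principal submatrix, and has trace larger by $r$. By interlacing, its ordered eigenvalues exceed those of $(A\pm D)\oplus0$ by nonnegative amounts that sum to $r$.

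Put $\omega(r)=r^{\min\{\alpha,1\}}\log\frac1r$. On bounded intervals, $\varphi$ has modulus of continuity $O(\omega)$. Also, $\operatorname{Tr}A'^\alpha=1+r^\alpha$. Hence $F(W[r])=F(W)+O(\omega(r))$.

Since $0<F(W)<b(1)$, mixing in $S_0$ or $S_1$ with weight $O(\omega(r))$ restores the value $F(W)$ exactly. ∎

### Theorem IV.3 (Four channels)

*Proof.* **Step 1: the last two channels.** Let $p=(1-\sqrt y)/2$ and $\eta=h_\alpha(p)$. We show that, for small $p$, two BSCs have strictly smaller combined entropy than any other standard pair with entropies $\eta$.

Put $\varepsilon=p^2\log^2p$. Since $1\le\alpha<2$, we have $\eta^2=O(\varepsilon)$ and $\varepsilon=o(p^\alpha)$. Expansion gives $h_\alpha(p)=p-\varphi(p)+O(\varepsilon)$. With (II.2),
$$H(S_y\boxplus S_y)=h_\alpha(2p-2p^2)=2\eta-\varphi(2)p^\alpha+O(\varepsilon), \tag{B.6}$$
where $\varphi(2)>0$.

It remains to see that every other pair has combined entropy $2\eta+O(\varepsilon)$. We use the expansions
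$$b(1)-F=2^{\alpha-1}H+O(H^2),\qquad H(P_{e^{-2u}})=\tfrac\alpha2u^2+O(u^4), \tag{B.7}$$
which follow from (II.4) and (II.8). Let $P_t$, with $t=e^{-2u}$, have entropy $\eta$. Then $u^2=O(\eta)$.

- If one channel is a BEC, the combined value of $F$ is $b(y)^2/b(1)$. The first expansion in (B.7) gives the claim.
- By (II.9), $P_t\boxplus P_t$ is a mixture of $P_{t^2}$, with weight $\frac12+O(\eta)$, and a perfect channel. Since $H(P_{t^2})=4\eta+O(\eta^2)$, the claim follows from (B.7).
- By (II.8), $H(P_t\boxplus S_y)=\eta+h_\alpha(q)$, where $q(1-q)=p(1-p)/\cosh^2u$. The smaller root is $q=p+O(p\eta)$, so $h_\alpha(q)=\eta+O(\varepsilon)$.

Fix $p$ small enough for the strict comparison to hold. From now on $s\to0$.

**Step 2: the best standard choice.** For $\alpha\ge1$, data processing [10] gives $H(X_1+X_2|B_1B_2)\ge H(X_1+X_2|B_1B_2X_2)=H(X_1|B_1)$. Thus $F(U\boxplus V)\le F(U)$ for all channels. Also, $F(P_s)=O(s\log\frac1s)$ by (II.8).

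Suppose one of the first two standard channels is a BSC or a BEC. Then (III.2) bounds the total $F$ by $CF(P_s)^2=o(s^\alpha)$. If both are PSCs, (II.10) gives
$$F(P_s\boxplus P_s\boxplus U_3\boxplus U_4)=2s^\alpha F(U_3\boxplus U_4)+o(s^\alpha).$$
By Step 1, the unique best standard choice for small $s$ is therefore
$$V_0=P_s\boxplus P_s\boxplus S_y\boxplus S_y,\qquad N(V_0)\sim2b(y^2)s^\alpha. \tag{B.8}$$

**Step 3: the improvement.** Put $r=s^2$. By (II.9),
$$P_s\boxplus P_s\boxplus S_y=M_{r,y}\oplus sM_{1,y}.$$
Let $V_1$ be the combination of this pair with $S_y[r]$. A pinching cannot increase $\operatorname{Tr}\varphi$. Pinching the two levels of $S_y[r]$ leaves $A$ unchanged and gives
$$N(M_{1,y}\boxplus S_y[r])\ge N(M_{1,y}\boxplus S_y). \tag{B.9}$$

For the other summand, $M_{r,y}\boxplus S_y[r]$, we have $c=1-\sqrt y>0$ and
$$A\pm D=\begin{pmatrix}K_\pm&\pm cr\sqrt y\,J\\\pm cr\sqrt y\,J&\operatorname{diag}(r,r^2)\end{pmatrix},\qquad K_\pm=\begin{pmatrix}1&\pm y\sqrt r\\\pm y\sqrt r&r\end{pmatrix}.$$
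Here $K_\pm$ are the corresponding matrices for $M_{r,y}\boxplus S_y$. The smaller eigenvalue of $K_\pm$ is $r(1-y^2)+O(r^2)$. Its unit eigenvector $e$ can be chosen to converge to $|1\rangle$.

The compression of $A\pm D$ to the plane spanned by $(e,0)$ and $(0,|0\rangle)$ is $rY_r$, where
$$Y_r\longrightarrow\begin{pmatrix}1-y^2&\pm c\sqrt y\\\pm c\sqrt y&1\end{pmatrix}.$$
Pinch onto this plane, the other eigenvector of $K_\pm$, and the vector $(0,|1\rangle)$. With (II.2), this gives
$$\operatorname{Tr}\varphi(A\pm D)\ge\operatorname{Tr}\varphi(K_\pm)+\varphi(r)+\varphi(r^2)+r^\alpha\big[\operatorname{Tr}\varphi(Y_r)-\operatorname{Tr}\varphi(\operatorname{diag}Y_r)\big].$$
The limit of $Y_r$ is not diagonal and $\varphi$ is strictly convex. The bracket therefore converges to a constant $g>0$, the same for both signs. Subtracting $\operatorname{Tr}\varphi(A)$ and adding $s^\alpha$ times (B.9), we obtain
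$$N(V_1)\ge N(V_0)+(g+o(1))s^{2\alpha}.$$

The normalization $\operatorname{Tr}A^\alpha$ of $V_1$ is $1+s^{2\alpha}$ times that of $V_0$. By Lemma IV.2, passing from $S_y[r]$ to $W_r$ retains at least a fraction $1-O(s^2\log\frac1s)$ of $F$. With (B.8),
$$\frac{F(P_s\boxplus P_s\boxplus W\boxplus W_{s^2})}{F(V_0)}\ge1+\frac{g+o(1)}{2b(y^2)}\,s^\alpha-O(s^{2\alpha})-O\big(s^2\log\tfrac1s\big).$$
Since $\alpha<2$, this exceeds 1 for small $s$. ∎

### Theorem V.1 (Optimal exponents)

*Proof.* Use the notation of (B.1). Since $G_0^{\alpha-1}=L_0A^{\alpha-2}L_0^*$, we have
$$\operatorname{Tr}G_0^{\alpha-1}G_1=\operatorname{Tr}A^{\alpha-2}D^2=\Lambda(W).$$
Differentiating (B.1) at $t=0$ gives
$$F(W\boxplus P_t)=\frac\alpha{\alpha-1}\Lambda(W)\,t+o(t).$$
Let $\alpha\ge3$. Proposition III.2 with $V=P_t$ and $t\to0$ now proves (V.2). Its first inequality reads $F(W)\le b(1)\Lambda(W)$.

For the reverse comparison, note that as $s\to0$,
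$$\Lambda(P_s)=\frac{s+s^{\alpha-1}}{1+s^\alpha}\sim s,\qquad F(P_s)\sim\frac{\alpha s}{\alpha-1}.$$
Apply the second inequality of (V.2) to the mixture of $W$, with weight $w$, and $S_0$. Both $F$ and $\Lambda$ are multiplied by $w$. Dividing by $w$ and letting $w\to0$, we arrive at
$$\frac\alpha{\alpha-1}\Lambda(W)\le F(W)\le b(1)\Lambda(W)=c_\alpha\frac\alpha{\alpha-1}\Lambda(W). \tag{B.10}$$
This holds for every channel, including combined ones. By multiplicativity of $\Lambda$,
$$F(W_1\boxplus\dots\boxplus W_n)\le b(1)\prod_i\Lambda(W_i^{\rm PSC})\le c_\alpha F(W_1^{\rm PSC}\boxplus\dots\boxplus W_n^{\rm PSC}),$$
$$F(W_1\boxplus\dots\boxplus W_n)\ge\frac\alpha{\alpha-1}\prod_i\Lambda(W_i^{\rm BEC})=c_\alpha^{-1}F(W_1^{\rm BEC}\boxplus\dots\boxplus W_n^{\rm BEC}).$$
For $2<\alpha\le3$, Proposition III.2 is reversed, and with it every inequality above. In both ranges $I(W^{\boxplus n})$ is within constant factors of $\Lambda(W)^n$, which gives the limit. ∎

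### Lemma V.2

*Proof.* Let $a_i$ be the eigenvalues of $A$, with $\sum_ia_i^\alpha=1$. Compute $\lim_{y\to0}F(W\boxplus S_y)/y$ in two ways, from (III.1) and from the second derivative of $\operatorname{Tr}\varphi(A+tD)$ at $t=0$. This gives
$$\frac\alpha2\int z\,d\nu(z)=\frac12\sum_{i,j}|D_{ij}|^2\frac{\varphi'(a_i)-\varphi'(a_j)}{a_i-a_j}=\frac\alpha2\sum_{i,j}|T_{ij}|^2(a_ia_j)^{\alpha/2}\psi(u_{ij}), \tag{B.11}$$
where
$$u_{ij}=\frac12\log\frac{a_i}{a_j},\qquad\psi(u)=\frac{\sinh((\alpha-1)u)}{(\alpha-1)\sinh u}.$$
All quotients are extended by continuity. Since $|\alpha-1|\le1$, we have $e^{-|u|}\le u/\sinh u\le\psi(u)\le1$.

By (III.1), $F(W)$ and hence $I(W)$ are within constant factors of $\int z\,d\nu$. The bound $\psi\le1$ gives $I(W)\le C\Lambda(W)$.

For the lower bound we may assume $\Lambda(W)>0$. The weights $|T_{ij}|^2(a_ia_j)^{\alpha/2}/\Lambda(W)$ form a probability distribution that is symmetric in $i,j$. Under it, $u_{ij}$ has mean zero and a finite variance $\tau^2$. Let $\Sigma_n$ be a sum of $n$ independent copies. Applying (B.11) to $W^{\boxplus n}$ and then Jensen's inequality gives
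$$I(W^{\boxplus n})\ge c'\Lambda(W)^n\,\mathbb E\,e^{-|\Sigma_n|}\ge c'\Lambda(W)^ne^{-\tau\sqrt n}$$
for some $c'>0$. Together with the upper bound, this proves the limit. ∎

### Theorem V.3 (Exponential gap)

*Proof.* In both settings, $\Lambda$ attains its maximum on $\mathcal U$ at some channel $U$. In the first setting this follows from compactness: the pairs $(\rho,T)$ on $\mathbb C^d$ with $\operatorname{Tr}\rho T=0$ form a compact set, and $F$ and $\Lambda$ are continuous on it, also at singular $\rho$.

By Lemma V.2 and multiplicativity, it suffices to find $W$ with entropy $\eta$ and $\Lambda(W)>\Lambda(U)$. Any $\theta$ strictly between 1 and $\Lambda(W)/\Lambda(U)$ then works. Restrict to the support, so that $U=(A,T)$ with $A>0$ and $\operatorname{Tr}A^\alpha=1$.

**Case $\|T\|<1$, with $0<\alpha<2$.** Let $a>0$ be the eigenvalue of the vector $v$ in (IV.3). Then
$$\Lambda(U[r])=\frac{\Lambda(U)+2c^2(ar)^{\alpha/2}}{1+r^\alpha}.$$
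The mixing weight in Lemma IV.2 is $o(r^{\alpha/2})$, because $\alpha/2<\min\{\alpha,1\}$. Hence $W=U_r$ works for small $r$.

**Case $\|T\|=1$, with $0<\alpha\le1$.** For $0<t<1$ put $R_\pm=A\pm tD>0$. Then
$$2t\frac d{dt}F(A,tT)=\sum_\pm\Big[\operatorname{Tr}R_\pm\varphi'(R_\pm)-\operatorname{Tr}A\varphi'(R_\pm)\Big].$$
On bounded intervals, $x\varphi'(x)$ is bounded and $\varphi'(x)$ is bounded above. As $t\to1$, an eigenvalue of $R_+$ or $R_-$ tends to 0, where $\varphi'\to-\infty$. Since $A>0$, the derivative tends to $+\infty$.

Take $t=1-\delta$. The loss $F(U)-F(A,tT)$ tends to 0 with $\delta$, but its ratio to $\delta$ tends to infinity. Restore the entropy by mixing in $S_1$ with weight $w$. Then $w/\delta\to\infty$, and the resulting channel $W$ satisfies
$$\Lambda(W)=(1-w)t^2\Lambda(U)+w\ge\Lambda(U)-2\delta+w\big(1-\Lambda(U)\big).$$
Here $\Lambda(U)<1$, since otherwise the outputs of $U$ would be perfectly distinguishable and $\eta=0$. Thus $\Lambda(W)>\Lambda(U)$ for small $\delta$.

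These two cases cover the first setting. In the second, it remains to show that $U$ can be taken to be the BSC $S_y$, which has $\|T\|<1$.

For $\alpha<2$, all even derivatives of $\varphi$ of order at least two are positive at 1. So $b$ is convex, and the BEC has $\Lambda=b(y)/b(1)\le y$.

The PSC $P_t$ with $t=e^{-2u}$ has $\Lambda=1/\cosh(\alpha u)$. Using (B.7) and $h_\alpha(p)\sim\alpha p/(\alpha-1)$, we find as $\eta\to0$ that
$$1-\Lambda(P_t)\sim\alpha\eta,\qquad1-\Lambda(S_y)\sim\frac{4(\alpha-1)}\alpha\,\eta.$$
The two coefficients differ by $(\alpha-2)^2/\alpha>0$. Hence the BSC maximizes $\Lambda$ among the standard channels for small $\eta$. ∎
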